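\documentclass[11pt]{article}
\usepackage{a4,parskip,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\e}{{\rm e}_1}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\begin{center}
{\bf\Large On the asymptotic variance of debiased estimators\\[2pt]
beyond square-root sparsity}

Claude. Autonomous unpublished manuscript
\end{center}

{\bf MSC 2020 subject classifications:} Primary 62J07; secondary 62C20, 60B20.\\
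{\bf Keywords and phrases:} asymptotic linearity, asymptotic variance, debiasing,
least squares, minimax lower bound, sparsity.

{\bf Abstract.} We study the estimation of the first coefficient in a linear model with
Gaussian noise and Gaussian design, when $p/n\to\delta\in(0,\infty)$. The design covariance
$\Sigma=\Theta^{-1}$ has eigenvalues bounded away from zero and infinity, and is known only up
to a rotation of the nuisance variables. Van de Geer showed that with $o(\sqrt n/\log p)$
non-zero coefficients, a dense first column of $\Theta$ can push the asymptotic variance of the
debiased Lasso below $\Theta_{1,1}$. We show that the effect reverses once the number of
non-zero coefficients may be of larger order than $\sqrt n$. Unless the first variable is
asymptotically uncorrelated with the others, every estimator then has worst-case asymptotic risk
at least $V_*>\lim\Theta_{1,1}$, and no estimator is uniformly asymptotically linear. Here $V_*$
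is the value of a quadratic minimization problem. Whenever it is finite, it is attained on balls
of radius slightly larger than $n^{-1/2}$. It is attained up to sparsity $o(n/\log p)$ if the
spectral measure of $\Sigma$ at the first coordinate consists of a fixed number of separated
atoms of non-vanishing mass. If instead the limit of this measure accumulates everywhere on the
limiting spectrum and $\delta<1$, then $V_*=\lim\Theta_{1,1}/(1-\delta)$, so that least squares is
asymptotically minimax in the sparse model. The results extend to $\ell_r$-balls.

\section{Introduction}\label{intro}

Consider the linear model
$$Y=X\beta^0+\epsilon ,$$
where $X\in\R^{n\times p}$ has independent ${\cal N}(0,\Sigma)$ rows and
$\epsilon\sim{\cal N}(0,\Id)$ is independent of $X$. The target is $\beta_1^0$. We normalize
$\Sigma_{1,1}=1$, put $\Theta:=\Sigma^{-1}$ and let $\Theta_1$ be the first column of $\Theta$.

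In fixed dimension the efficient asymptotic variance is $\Theta_{1,1}$. Van de Geer \cite{vdG}
discovered that one can do better when $\beta^0$ is sparse and $\Theta_1$ is not, and that the
debiased Lasso does so without knowing $\Sigma$. Her models are
\begin{equation}\label{model}
{\cal B}:=\{b\in\R^p:\ \|b\|_r^r\le s^{(2-r)/2}\},
\end{equation}
where $0\le r\le1$ is fixed and $\|b\|_0^0$ counts the non-zero entries of $b$. For unknown
$\Sigma$ her sparsity condition is
\begin{equation}\label{threshold}
s=o(s_*/\log p),\qquad s_*:=n^{(1-r)/(2-r)} .
\end{equation}
Thus $s_*=\sqrt n$ when $r=0$.

We ask what remains of the gain when $s$ is larger. A natural guess is that the variance goes
back to $\Theta_{1,1}$, which for known $\Sigma$ is available up to $s=o(n/\log p)$. We show that
it goes past $\Theta_{1,1}$, and by how much.

Suppose that $p/n\to\delta\in(0,\infty)$, that the eigenvalues of $\Sigma$ stay away from zero and
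infinity, and that $\Sigma$ is known up to a rotation of the variables $2,\ldots,p$. Suppose also
that $\Theta_{1,1}\to\bar\Theta>1$. For most rotations $\Theta_1$ is dense, and under
(\ref{threshold}) the debiased Lasso is asymptotically linear with variance $1<\bar\Theta$. We
prove the following for $s/s_*\to\infty$, however slowly.
\begin{itemize}
\item Every estimator has worst-case asymptotic risk at least $V_*$, where $V_*>\bar\Theta$ is
given in Definition \ref{V.def} (Theorem \ref{lower.thm}).
\item No estimator is uniformly asymptotically linear, although uniformly asymptotically normal
estimators may exist (Theorem \ref{linear.thm}).
\item If $V_*<\infty$, it is the exact minimax variance on small balls. If $\e$ is spread over a
fixed number of eigenspaces of $\Sigma$, a debiased Lasso attains it on all of ${\cal B}$ for
$s=o(n/\log p)$ (Theorem \ref{upper.thm}). For $\Sigma_{-1,-1}=\Id$ there is a closed formula
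(Proposition \ref{example.prop}).
\item If $\e$ is spread over the whole spectrum of $\Sigma$, in the sense of Theorem
\ref{ols.thm}, then $V_*=\bar\Theta/(1-\delta)$ for $\delta<1$ and $V_*=\infty$ for $\delta\ge1$.
\end{itemize}
In the last case with $\delta<1$, the best variance moves from that of an oracle knowing
$\beta_2^0,\ldots,\beta_p^0$ to that of least squares on all $p$ variables, while $s$ grows by
little more than a factor $\log p$.

\subsection{The debiased Lasso and earlier lower bounds}

A debiased Lasso (\cite{ZZ}, \cite{vdGBRD}) has the form
\begin{equation}\label{debiased}
\hat b_1=\hat\beta_1+\tilde\Theta_1^TX^T(Y-X\hat\beta)/n ,
\end{equation}
with $\hat\beta$ the Lasso and $\tilde\Theta_1\in\R^p$ some direction. The variance $\Theta_{1,1}$
is attained when $\Sigma$ is known, or when $\Theta_1$ is sparse enough to be estimated
(\cite{JM}, \cite{BZ}). The Cram\'er--Rao bounds of \cite{JvdG} and \cite{vdG} keep $\Sigma$ fixed
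and never exceed $\Theta_{1,1}$. Bellec and Zhang \cite[Section 9]{BZ} observe that $\Theta_{1,1}$
is the right bound if one asks for regularity in dense directions too. Our results show that for
unknown $\Sigma$ this kind of regularity costs more than $\Theta_{1,1}$, and that for
$s/s_*\to\infty$ the sparse model itself imposes it.

Lower bounds that do vary $\Sigma$ are in \cite{RSZZ}, \cite{CG} and \cite{JM}. They concern rates
and need $s\le p^{\alpha}$ with $\alpha<1/2$, so for $p\asymp n$ they give only the parametric
rate. Celentano and Montanari \cite[Remark 2.4]{CM} list sharp lower bounds for
$s\gtrsim\sqrt p$ as an open problem. For dense $\beta^0$ of bounded norm and $\delta>1$, Lu
\cite{Lu} found the minimax rate over all $\Sigma$ with spectrum in a given interval, and it is
slower than $n^{-1/2}$. He combines spectral filters of the sample covariance with potential
theory, as we do. Polynomial filters appear earlier in \cite{KV} and \cite{CLM}. What we add is
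the exact constant at rate $n^{-1/2}$, for each rotation class separately and in the sparse
models (\ref{model}). Rotation invariant designs are also studied in \cite{LS}, but there
$\beta^0$ is independent of the rotation, whereas here it may depend on it.

\subsection{Notations and definitions}\label{notation}

All quantities may depend on $n$ unless they are called fixed. We write $\hat\Sigma:=X^TX/n$,
$\e$ for the first unit vector, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for
the Frobenius norm and $\TV$ for total variation distance. Let $H_n$ be the empirical distribution
of the eigenvalues of $\Sigma$. Let $\mu_n$ be the spectral measure of $\Sigma$ at $\e$, defined by
$\int g\,d\mu_n=\e^Tg(\Sigma)\e$. The next condition is in force throughout.

\begin{condition}\label{cond}
We have $p/n\to\delta\in(0,\infty)$ and $\Sigma_{1,1}=1$. The eigenvalues of $\Sigma$ lie in a
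fixed interval $J=[1/C,C]$. Weakly, $H_n\to H$ and $\mu_n\to\mu$.
\end{condition}

The last requirement always holds along a subsequence. We put $M:=C(2+\sqrt\delta)^2$, so that
$\|\hat\Sigma\|\le M$ with probability tending to one. Further,
$\Theta_{1,1}\to\bar\Theta:=\int t^{-1}\mu(dt)$. Since $\mu$ has mean one, $\bar\Theta>1$ unless
$\mu$ is a point mass.

Let $\OO$ be the group of orthogonal $p\times p$ matrices $O$ with $O\e=\e$, and let
$\Sigma^O:=O\Sigma O^T$. All $\Sigma^O$ have the same $H_n$, $\mu_n$ and $\Theta_{1,1}$. We write
$\PP_{O,\beta}$ for the law of $(X,Y)$ with covariance $\Sigma^O$ and coefficient vector $\beta$.
{\it Estimators may be randomized and may use $\Sigma$, $s$ and $r$, but not $O$.} Lower bounds
therefore apply all the more when the covariance is entirely unknown. We call sets
$\OO_n\subset\OO$ {\it typical} if their Haar probability tends to one.

\begin{remark}\label{below.rem}\rm
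The set of $O$ with $\|\Sigma^O\e-\e\|_\infty\le\lambda^\sharp:=3C\sqrt{\log p/p}$ is typical. On
this set $(0,\lambda^\sharp)$ is an eligible pair in the sense of \cite[Definition 2.1]{vdG}. Take
$\tilde\Theta_1=\e$ in (\ref{debiased}). Then $\sqrt n(\hat b_1-\beta^0_1)$ differs from
$\e^TX^T\epsilon/\sqrt n$ by at most $\sqrt n\|\hat\Sigma\e-\e\|_\infty\|\hat\beta-\beta^0\|_1$.
Under (\ref{threshold}) this is $o_{\PP}(1)$, by the Lasso rates in \cite[Example 2.3]{vdG}. So the
asymptotic variance is $1$, as in \cite[Theorem 4.1]{vdG}. Unlike \cite{vdG}, we bound the largest
eigenvalue and do not insist on a unit diagonal. In Proposition \ref{example.prop} the diagonal is
exactly one.
\end{remark}

If $a$ is a unit eigenvector of $\Sigma$ with eigenvalue tending to $t$, then the spectral measure
of $\hat\Sigma$ at $a$ tends to a probability measure $F_t$ on $[0,M]$. This measure has mean $t$
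and depends only on $t$, $H$ and $\delta$ (see Section \ref{rmt}). Let $(\tau,L)$ be a pair of
random variables with
$$\tau\sim\mu,\qquad L\mid\tau\sim F_\tau .$$
One may view $\tau$ as a population eigenvalue seen from $\e$, and $L$ as its sample version.

\begin{definition}\label{V.def}
Let $\|f\|_*^2:=\EE\, Lf(L)^2$. We call $f$ feasible if $\|f\|_*<\infty$ and
$\EE[Lf(L)\mid\tau]=1$ almost surely. We put
$$V_*:=\min\{\|f\|_*^2:\ f\ {\rm feasible}\},\qquad\min\emptyset:=\infty .$$
\end{definition}

To interpret this, take $\tilde\Theta_1=f(\hat\Sigma)\e$ in (\ref{debiased}). Then $\|f\|_*^2$ is
the limiting variance, and feasibility says that $\EE\hat\Sigma\tilde\Theta_1\approx\e$ in
Euclidean norm.

For a continuous function $g$ on $J$ and a function $q$ on $[0,\infty)$ we write
$$q_g(\lambda):=\EE[g(\tau)\mid L=\lambda],\qquad d_g(q)^2:=\EE\,(q(L)-q_g(L))^2 .$$

\subsection{Organization of the rest of the paper}

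Section \ref{lower} has the lower bound and the result on asymptotic linearity. Section
\ref{upper} gives estimators that attain the bound, and Section \ref{compute} evaluates it.
Section \ref{conclusion} concludes. The proofs are in Section \ref{proofs}, and Section \ref{rmt}
states the known random matrix results that they use. Table \ref{table} gives an overview.

\begin{table}[!htbp]
\centering
\begin{tabular}{l|c|c|c}
 & $O$ unknown & $O$ known & $O$ unknown\\
 & $s=o(s_*/\log p)$ & $s=o(n/\log p)$ & $s/s_*\to\infty$\\ \hline
asymptotic variance & $1$ is attained & $\bar\Theta$ is attained & at least $V_*>\bar\Theta$\\ \hline
asymptotic linearity & yes & yes & impossible\\ \hline
source & \cite{vdG} & \cite{JM}, \cite{vdG} & this paper
\end{tabular}
\caption{Uniform results over ${\cal B}$ and typical $O$, under Condition \ref{cond} with
$\bar\Theta>1$.}\label{table}
\end{table}

\section{The lower bound}\label{lower}

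We first give a dual formula for $V_*$ and compare $V_*$ with $\bar\Theta$.

\begin{lemma}\label{dual.lem}
a) $1/V_*=\inf\{\|q_g\|_*^2:\ g\ {\rm continuous},\ \EE g(\tau)=1\}$.\\
b) If $\bar\Theta>1$, then $\EE\,L(f(L)-1/\tau)^2>0$ for every $f$, and $V_*>\bar\Theta$.
\end{lemma}

\begin{theorem}\label{lower.thm}
Assume Condition \ref{cond} and $s/s_*\to\infty$. Let $\OO_n$ be typical and
$Z\sim{\cal N}(0,1)$. For every estimator $T$ and every fixed $c>0$,
$$\liminf_{n\to\infty}\ \sup_{O\in\OO_n,\ \beta\in{\cal B}}
\EE_{O,\beta}\min\{n(T-\beta_1)^2,c\}\ \ge\ \EE\min\{V_*Z^2,c\},$$
where the right-hand side is $c$ if $V_*=\infty$. The same holds with ${\cal B}$ replaced by
$\{\|b\|\le R_n/\sqrt n\}$, for any $R_n\to\infty$.
\end{theorem}

The proof has three ingredients. The first says that beyond $s_*$ a dense local alternative can be
imitated by a mixture of sparse ones. It combines Maurey's random sparsification with the usual
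$\chi^2$-bound for mixtures.

\begin{lemma}\label{sparse.lem}
Let $s/s_*\to\infty$ and fix $R$. For each $v\in\R^p$ with $\|v\|\le R$ there is a prior $\pi_v$
on $\{\beta\in{\cal B}:\beta_1=v_1/\sqrt n\}$ such that, uniformly in $v$ and $O\in\OO$,
$$\TV\Bigl(\PP_{O,v/\sqrt n},\int\PP_{O,\beta}\,\pi_v(d\beta)\Bigr)\to0 .$$
\end{lemma}

We apply this to multiples of $Oh=g(\Sigma^O)\e$, where $h:=g(\Sigma)\e$. These directions depend
on the unknown $O$. The second ingredient, which is the main step, describes what the design
reveals about them. It reveals $q_g(\hat\Sigma)\e$, and the rest is asymptotically orthogonal to
every vector that can be computed from $X$.

\begin{proposition}\label{key.prop}
Let $O$ be Haar distributed on $\OO$ and, given $O$, let $X$ have ${\cal N}(0,\Sigma^O)$ rows. Fix
a continuous $g$ and a bounded continuous $q$, and let $h=g(\Sigma)\e$. Then
$$\limsup_{n\to\infty}\ \sup_b\ \EE\bigl\langle b(X),\,Oh-q(\hat\Sigma)\e\bigr\rangle^2\le d_g(q)^2 ,$$
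where $b$ ranges over all measurable maps into the unit ball of $\R^p$.
\end{proposition}

The third ingredient says that the part which $X$ does not reveal cannot be seen in $Y$ either.
With $(O,X)$ as above, let $\PP_\theta$ and $\tilde\PP_\theta$ be the laws of $(X,Y)$ when,
respectively,
$$Y=\theta XOh/\sqrt n+\epsilon\qquad{\rm and}\qquad Y=\theta Xq(\hat\Sigma)\e/\sqrt n+\epsilon .$$

\begin{lemma}\label{tv.lem}
For fixed $R$ and $g$ there is a constant $C_{R,g}$ such that, for every fixed bounded continuous
$q$ with $d_g(q)\le1$,
$$\limsup_{n\to\infty}\sup_{|\theta|\le R}\TV(\PP_\theta,\tilde\PP_\theta)\le C_{R,g}\,d_g(q)^{1/2}.$$
\end{lemma}

So the information for $\theta$ is $\|q_g\|_*^2$, whereas for known $O$ it would be
$\lim h^T\Sigma h=\EE\,Lg(\tau)^2$. This loss also rules out asymptotic linearity.

\begin{theorem}\label{linear.thm}
Assume Condition \ref{cond}, $\bar\Theta>1$ and $s/s_*\to\infty$, and let $\OO_n$ be typical.
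Write $(x_i,y_i)$ for the rows of $(X,Y)$. There is no estimator $T$ such that, uniformly in
$O\in\OO_n$ and $\beta\in{\cal B}$,
$$\sqrt n(T-\beta_1)={1\over\sqrt n}\sum_{i=1}^n{\bf i}_{O,\beta}(x_i,y_i)+o_{\PP_{O,\beta}}(1)$$
with influence functions ${\bf i}_{O,\beta}$ of mean zero and uniformly bounded variance.
\end{theorem}

\begin{remark}\rm
It is suggested in \cite[Section 1.1]{vdG} that sparsity of order about $\sqrt n$ is needed for
asymptotic linearity. Theorem \ref{linear.thm} confirms this in our setting, up to the factor
$\log p$. The rate is not the obstacle: for $\delta<1$ least squares is $\sqrt n$-consistent and
asymptotically normal without any sparsity.
\end{remark}

\section{Attaining the bound}\label{upper}

We use (\ref{debiased}) with $\tilde\Theta_1=f_n(\hat\Sigma)\e$, where $f_n$ is a non-random
polynomial that depends on $\Sigma$ but not on $O$.

\begin{theorem}\label{upper.thm}
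Assume Condition \ref{cond}.\\
a) Let $V_*<\infty$ and take $\hat\beta=0$. There are polynomials $f_n$ and $R_n\to\infty$ such that
$\sqrt n(\hat b_1-\beta_1)$ converges in law to ${\cal N}(0,V_*)$, uniformly in $O\in\OO$ and
$\|\beta\|\le R_n/\sqrt n$.\\
b) Suppose that $\mu$ consists of exactly $K$ atoms $t_1,\ldots,t_K$ and that $\mu_n$ is supported
on $K$ points $t_{k,n}\to t_k$. Then $V_*<\infty$. Let $s=o(n/\log p)$. Take for $\hat\beta$ the
Lasso on $\lceil\sqrt{n(s+1)\log p}\,\rceil$ observations, and compute (\ref{debiased}) on the
others. There are polynomials $f_n$ such that $\sqrt n(\hat b_1-\beta_1)$ converges in law to
${\cal N}(0,V_*)$, uniformly in $O\in\OO$ and $\beta\in{\cal B}$.
\end{theorem}

Part a) and Theorem \ref{lower.thm} identify $V_*$ as the local asymptotic minimax variance at
zero, for every $\Sigma$ satisfying Condition \ref{cond}. In case b) it is also the minimax
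variance over ${\cal B}$, in the whole range $s/s_*\to\infty$, $s=o(n/\log p)$.

\section{Computing the bound}\label{compute}

\subsection{Independent nuisance variables}

We start with the simplest case of the constructions in \cite[Section 3.5]{vdG}. The nuisance
variables are independent, and only the direction of the regression vector $\gamma^0$ of the first
variable on the others is unknown.

\begin{proposition}\label{example.prop}
Let $p/n\to\delta\in(0,\infty)$ and
$\Sigma=\bigl(\begin{smallmatrix}1&\gamma^{0T}\\ \gamma^0&\Id\end{smallmatrix}\bigr)$, with
$\|\gamma^0\|=\rho\in(0,1)$ fixed. Then Theorem \ref{upper.thm}b) applies with $K=2$,
$\bar\Theta=1/(1-\rho^2)$, and
$$V_*=\bar\Theta+{\bar\Theta^2\over2}\Bigl(\delta-\rho^2+
\sqrt{(\delta-\rho^2)^2+4\delta\rho^2(1-\rho^2)}\Bigr).$$
The optimal $f$ is a linear combination of $1$ and $1/(\lambda+a)$, where
$a=\delta(1-\rho^2)/\rho^2$.
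\end{proposition}

For example, let $\delta=\rho^2=1/2$. The variance is $1$ under (\ref{threshold}), the classical
value is $\bar\Theta=2$, and beyond $s_*$ the best possible variance is $V_*=2+\sqrt2$. Least
squares has variance $4$. For fixed $\rho$, $V_*$ tends to $\bar\Theta$ as $\delta\to0$ and grows
like $\delta\bar\Theta^2$ as $\delta\to\infty$.

\subsection{When least squares cannot be improved}

\begin{theorem}\label{ols.thm}
Assume Condition \ref{cond}, and suppose that every point of ${\rm supp}\,H$ is an accumulation
point of ${\rm supp}\,\mu$. Then $V_*=\bar\Theta/(1-\delta)$ if $\delta<1$, and $V_*=\infty$ if
$\delta\ge1$.
\end{theorem}

The assumption holds, for instance, when $\mu=H$ and $H$ has no atoms. The circulant matrix with
$1$ on the diagonal and a fixed small correlation between cyclic neighbours is of this kind, with
$H$ an arcsine law. Least squares has normalized risk $n\Theta_{1,1}/(n-p-1)$ for all $\beta$ and
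$\Sigma$. Applying Theorem \ref{lower.thm} to this circulant and letting $c\to\infty$ therefore
gives the following.

\begin{corollary}
Let $p/n\to\delta\in(0,1)$ and $s/s_*\to\infty$. Fix $C>1$, and let $\Sigma$ range over all
covariance matrices with $\Sigma_{1,1}=1$ and eigenvalues in $[1/C,C]$. Then, with the infimum
taken over estimators that do not use $\Sigma$,
$$\inf_T\ \sup_{\Sigma,\ \beta\in{\cal B}}\ {n\,\EE(T-\beta_1)^2\over\Theta_{1,1}}\ \to\
{1\over1-\delta},$$
and least squares on all $p$ variables attains this limit.
\end{corollary}

\section{Conclusion}\label{conclusion}

For $p\asymp n$ and a well-conditioned covariance with unknown eigenvectors, the improvement over
$\Theta_{1,1}$ found in \cite{vdG} cannot be extended in $s$ by more than a logarithmic factor, and
neither can asymptotic linearity. The matrices that give a gain below the threshold, those with
$\bar\Theta>1$, are exactly those that give a loss above it. The bound $V_*$ is locally sharp for
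all of them. We have shown that it is sharp over all of ${\cal B}$ in the cases of Theorems
\ref{upper.thm}b) and \ref{ols.thm}, and we do not claim this in other cases. We have not treated
the window between $s_*/\log p$ and $s_*$.

\section{Proofs}\label{proofs}

\subsection{Proofs for Section \ref{lower}}

{\bf Proof of Lemma \ref{dual.lem}.} a) Let $\langle\cdot,\cdot\rangle_*$ be the inner product of
$\|\cdot\|_*$. We have $\langle f,q_g\rangle_*=\EE\,Lf(L)g(\tau)$. So $f$ is feasible if and only if
$\langle f,q_g\rangle_*=\EE g(\tau)$ for all continuous $g$. A feasible $f$ thus gives
$|\EE g(\tau)|\le\|f\|_*\|q_g\|_*$. Conversely, suppose that $(\EE g(\tau))^2\le V\|q_g\|_*^2$ for
all $g$. Then $q_g\mapsto\EE g(\tau)$ is a well-defined functional of norm at most $\sqrt V$, and
its Riesz representer is feasible.

b) If $\EE\,L(f(L)-1/\tau)^2=0$, then by Lemma \ref{rmt.lem}b) we have, for $\mu$-almost all $t$,
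that $f=1/t$ Lebesgue almost everywhere on the non-empty open set $S$ of Section \ref{rmt}. So $\mu$
is a point mass and $\bar\Theta=1$. For feasible $f$, the identity $\EE[L\mid\tau]=\tau$ gives
$$\|f\|_*^2=\bar\Theta+\EE\,L(f(L)-1/\tau)^2 .$$
By the proof of a), the minimum defining $V_*$ is attained when finite. The claim follows. \qed

{\bf Proof of Lemma \ref{sparse.lem}.} Let $k:=n^{r/2}s^{(2-r)/2}$. Then $\beta\in{\cal B}$ if and
only if $\|\sqrt n\beta\|_r^r\le k$, and $k/\sqrt n=(s/s_*)^{(2-r)/2}\to\infty$. Choose $a\to0$ with
$ak/\sqrt n\to\infty$. Define a random vector $\tilde v$ with independent entries as follows. If
$j=1$ or $|v_j|\ge a$, let $\tilde v_j=v_j$. Otherwise let $\tilde v_j=a\,{\rm sign}(v_j)$ with
probability $|v_j|/a$, and $\tilde v_j=0$ with the remaining probability. Then
$$\EE\|\tilde v\|_r^r\le1+R+a^{r-1}\|v\|_1\le1+R+R\sqrt p/a=o(k).$$
Let $\pi_v$ be the law of $\tilde v/\sqrt n$ conditioned on ${\cal B}$. The conditioning costs
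$o(1)$ in total variation, so we may ignore it.

Given $X$ with $\|\hat\Sigma\|\le M$, one can generate $Y\sim{\cal N}(Xv/\sqrt n,\Id)$ from
$W\sim{\cal N}(v,\Id/M)$ by adding independent ${\cal N}(0,\Id-XX^T/(nM))$ noise to $XW/\sqrt n$. It
thus suffices to compare ${\cal N}(v,\Id/M)$ with the mixture of the ${\cal N}(\tilde v,\Id/M)$. Put
$z=\tilde v-v$ and let $z'$ be an independent copy. The $z_j$ are centred, with $|z_j|\le a$ and
$\EE z_j^2\le a|v_j|$. Once $Ma^2\le1$, the $\chi^2$-divergence is
$$\prod_j\EE e^{Mz_jz_j'}-1\le\prod_j(1+M^2a^2v_j^2)-1\le e^{M^2a^2R^2}-1\to0 .$$
\qed

For Proposition \ref{key.prop} we need a deterministic lemma. It says that a spherical integral
hardly changes when one mixes eigenvectors with nearby eigenvalues.

Let $A$ be a symmetric $p\times p$ matrix with spectrum in $[0,M]$. Let $\Psi_1$ and $\Psi_2$ be
symmetric matrices of sizes $d$ and $p-d$ with spectra in $[0,C]$. For a $p\times d$ matrix $W$ with
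orthonormal columns, let $\alpha(W)\in\R^{p-d}$ list in decreasing order the eigenvalues of the
compression of $A$ to the orthogonal complement of these columns. Put
$$\Xi(\alpha):={1\over n}\log\int\exp\Bigl[-{n\over2}\tr\bigl(\Psi_2U^T{\rm diag}(\alpha)U\bigr)\Bigr]dU,
\qquad\Phi(W):=-{1\over2}\tr(\Psi_1W^TAW)+\Xi(\alpha(W)),$$
where $dU$ is Haar measure on the orthogonal matrices of size $p-d$.

\begin{lemma}\label{flat.lem}
Partition $[0,M]$ into intervals $I_j$ of length at most $\eta$, and let $G$ be an orthogonal matrix
commuting with all $\Pi_j:=1_{I_j}(A)$. If $d\le d_0$, then $|\Phi(GW)-\Phi(W)|\le\omega(\eta)$. The
function $\omega$ depends only on $d_0$, $C$ and $M$, and $\omega(\eta)\to0$ as $\eta\to0$.
\end{lemma}

{\bf Proof.} The matrix $G$ commutes with $\sum_j\lambda_j\Pi_j$, where $\lambda_j\in I_j$, and the
latter is within $\eta$ of $A$. Hence
\begin{equation}\label{moments}
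\|(GW)^TA^k(GW)-W^TA^kW\|\le2kM^{k-1}\eta,\qquad k\ge1 .
\end{equation}
This deals with the first term of $\Phi$.

Write $\alpha=\alpha(W)$ and $\alpha'=\alpha(GW)$. On expanding
$\sum_i\alpha_i^k=\tr((\Id-WW^T)A)^k$ one obtains $\tr A^k$ and $2^k-1$ signed traces of products of
the $d\times d$ matrices $W^TA^lW$. By (\ref{moments}),
$|\sum_i\alpha_i^k-\sum_i\alpha_i'^k|\le C_k\eta$, with $C_k$ depending only on $k$, $d_0$ and $M$. Let
$$N(x):=\#\{i:\alpha_i>x\}-\#\{i:\alpha_i'>x\}.$$
We have just shown that $|\int_0^Mkx^{k-1}N(x)dx|\le C_k\eta$. By Cauchy interlacing, $|N|\le d_0$.
The indicators $1_{[x,M]}$ form a compact subset of $L^1[0,M]$, so finitely many polynomials
approximate all of them to any given accuracy. Therefore
$$\sup_{x\in[0,M]}\Bigl|\sum_i(\alpha_i-x)_+-\sum_i(\alpha_i'-x)_+\Bigr|
=\sup_{x\in[0,M]}\Bigl|\int_x^MN\Bigr|\le\omega_1(\eta),$$
where $\omega_1$ depends only on $d_0$ and $M$ and tends to zero with $\eta$. Since
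$\sum_{i\le j}\alpha_i=\min_{x\in[0,M]}\{jx+\sum_i(\alpha_i-x)_+\}$, all partial sums of
$\alpha'-\alpha$ are at most $\omega_1(\eta)$ in absolute value.

The function $\Xi$ is convex and symmetric, and its partial derivatives lie in $[-C/2,0]$. The
gradient of a convex symmetric function at a decreasing vector is a decreasing vector. Convexity
and summation by parts now give
$$\Xi(\alpha')-\Xi(\alpha)\ge\langle\nabla\Xi(\alpha),\alpha'-\alpha\rangle\ge-C\omega_1(\eta).$$
The same holds with $\alpha$ and $\alpha'$ interchanged. \qed

In the next proof we compare the true law with one that is rotation invariant within each block
$\Pi_j$. This is in the spirit of the local equilibrium arguments of \cite{GPV}. Step 3 is the
Weyl--von Neumann construction from operator theory.

{\bf Proof of Proposition \ref{key.prop}.}

{\it Step 1: removing coordinates.} Let $X^0$ have ${\cal N}(0,\Sigma)$ rows and let $Q$ be Haar
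distributed on all orthogonal $p\times p$ matrices, with $X^0$, $Q$ and $O$ independent. Put
$$X=X^0O^T,\quad X'=X^0Q^T,\quad A=X'^TX'/n,\quad w=Q\e,\quad v=Qh,\quad U=QO^T .$$
Then $X=X'U$ and $U(Oh-q(\hat\Sigma)\e)=v-q(A)w$. Given $(X^0,Q)$, the matrix $U$ is uniform among
the orthogonal matrices with first column $w$. So $Ub(X)$ is a randomized function of $(X',w)$. It
therefore suffices to bound $\EE\langle b,v-q(A)w\rangle^2$ uniformly over $b=b(X',w)$ with
$\|b\|\le1$. All these vectors are bounded, so events of vanishing probability can be ignored.

{\it Step 2: blocks.} Partition $[0,M]$ into finitely many fixed intervals $I_j$ of length at most
$\eta$. We choose their positive endpoints so that they are not atoms of $F_H:=\int F_tH(dt)$ or of
the law of $L$. Let $\Pi_j=1_{I_j}(A)$ have rank $p_j$, and let $v_j^\perp$ be the component of
$\Pi_jv$ orthogonal to $\Pi_jw$. Let $q^\eta$ be the conditional expectation of $g(\tau)$ given the
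interval that contains $L$. By Lemma \ref{rmt.lem}a), in probability, $p_j/n\to\delta F_H(I_j)$ and
\begin{equation}\label{blocks}
\Bigl\|v-\sum_jv_j^\perp-q(A)w\Bigr\|^2\to\EE(q^\eta-q(L))^2,\qquad
\|v_j^\perp\|^2\to m_j:=\EE[(g(\tau)-q^\eta)^2;L\in I_j].
\end{equation}
If $\PP(L\in I_j)=0$, then $\Pi_jv$ and $\Pi_jw$ both tend to zero, so such blocks cause no trouble.
As $\eta\to0$ we have $q^\eta\to q_g(L)$ in $L^2$.

Consider the measure $\sigma(B):=\EE[(g(\tau)-q_g(L))^2;L\in B]$. If $F_H(B)=0$, then by Lemma
\ref{rmt.lem}c) $\tau$ is a function of $L$ on $\{L\in B\}$, so $\sigma(B)=0$. Thus $\sigma$ has a
density with respect to $F_H$. Fix $\varepsilon>0$. Truncating this density gives $\kappa>0$ and a
measure $\sigma'$ of mass at most $\varepsilon$ with $\sigma\le\kappa\delta F_H+\sigma'$. {\it The
constant $\kappa$ does not depend on $\eta$.} Now
$m_j=\sigma(I_j)+\EE[(q_g(L)-q^\eta)^2;L\in I_j]$. So for small $\eta$,
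$$m_j\le\kappa\delta F_H(I_j)+m_j',\qquad m_j'\ge0,\qquad\sum_jm_j'\le2\varepsilon .$$
Call $j$ light if $m_j<2\kappa\delta F_H(I_j)$. The other $j$ have $m_j\le2m_j'$, so their $m_j$ add
up to at most $4\varepsilon$. The event
$${\cal G}:=\{\|A\|\le M,\ \|v_j^\perp\|^2\le2\kappa p_j/n\ \mbox{for all light }j\}$$
has probability tending to one. We will show that, for all small $\eta$,
\begin{equation}\label{goal}
\limsup_n\sup_b\PP({\cal E})\le\varepsilon,\qquad
{\cal E}:={\cal G}\cap\Bigl\{\Bigl|\sum_{j\ {\rm light}}\langle b,v_j^\perp\rangle\Bigr|>\varepsilon\Bigr\}.
\end{equation}
Together with (\ref{blocks}) this gives
$$\limsup_n\sup_b\bigl(\EE\langle b,v-q(A)w\rangle^2\bigr)^{1/2}
\le\bigl(\EE(q^\eta-q(L))^2\bigr)^{1/2}+2\sqrt\varepsilon+\varepsilon+\|g\|_\infty\sqrt\varepsilon .$$
The proposition follows on letting $\eta\to0$ and then $\varepsilon\to0$.

{\it Step 3: an invariant subspace.} Split $J$ into $K$ intervals $J_k$ of length at most $C/K$. Let
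${\cal V}$ be the span of the vectors $1_{J_k}(\Sigma)\e$ and $1_{J_k}(\Sigma)h$, and let $P$ be the
projection onto ${\cal V}$. This space contains $\e$ and $h$ and has dimension $d\le2K$. It has an
orthonormal basis in which each vector $a$ lies in the range of one $1_{J_k}(\Sigma)$, and then
$\|(\Id-P)\Sigma a\|\le C/K$. Hence
$$\Sigma':=P\Sigma P+(\Id-P)\Sigma(\Id-P)$$
satisfies $\|\Sigma-\Sigma'\|_F^2\le4C^2/K$, and its spectrum lies in $J$.

Let $\PP'$ be the law of $(X',Q)$ when $X^0$ has ${\cal N}(0,\Sigma')$ rows. We keep the vector $h$,
the map $b$ and the set of light indices, so ${\cal E}$ is the same set of values of $(X',Q)$. The
Kullback--Leibler divergence of $\PP$ from $\PP'$ is at most $C_1n/K$, where $C_1$ depends only on
$C$. By the data processing inequality,
\begin{equation}\label{entropy}
\PP({\cal E})\log(1/\PP'({\cal E}))\le C_1n/K+\log2 .
\end{equation}

{\it Step 4: rotating within blocks.} We work under $\PP'$, given $X'$ with $\|A\|\le M$. Then $Q$
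has Haar density proportional to $\exp[-(n/2)\tr(\Sigma'^{-1}Q^TAQ)]$. Let the columns of $E_1$ and
$E_2$ be orthonormal bases of ${\cal V}$ and ${\cal V}^\perp$. Put $\Psi_i=E_i^T\Sigma'^{-1}E_i$ and
$W=QE_1$. Since $\Sigma'$ leaves ${\cal V}$ invariant, integrating out $QE_2$ shows that $W$ has
density proportional to $e^{n\Phi(W)}$ with respect to the uniform law. The event ${\cal E}$ depends
on $Q$ only through $W$.

Let $G$ be Haar distributed on the orthogonal matrices commuting with all $\Pi_j$, independently of
$W$. By Lemma \ref{flat.lem} with $d_0=2K$, the probability of ${\cal E}$ is at most
$e^{n\omega(\eta)}$ times its probability when $W$ is replaced by $GW$. This replacement preserves
${\cal G}$, and turns $w$ into $Gw$ and $v_j^\perp$ into $Gv_j^\perp$.

Condition also on $W$ and $Gw$. Then $b(X',Gw)$ is fixed. The non-zero $Gv_j^\perp$ are independent
and uniform on spheres of radius $\|v_j^\perp\|$, in subspaces of the range of $\Pi_j$ of dimension
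at least $\max(p_j-1,1)\ge p_j/2$. A uniform unit vector $\vartheta$ in $\R^m$ satisfies
$\EE e^{\langle a,\vartheta\rangle}\le e^{\|a\|^2/(2m)}$. So on ${\cal G}$ the sum in (\ref{goal})
becomes sub-Gaussian, with variance parameter at most $\sum_j\|\Pi_jb\|^2\,4\kappa/n\le4\kappa/n$.
With $c_0:=\varepsilon^2/(16\kappa)$ we obtain
$$\PP'({\cal E})\le2\exp[n\omega(\eta)-2nc_0].$$
First choose $K$ with $C_1/K\le\varepsilon c_0$. For all small $\eta$ we then have
$\omega(\eta)\le c_0$, and (\ref{entropy}) yields (\ref{goal}). \qed

{\bf Proof of Lemma \ref{tv.lem}.} Put $\Delta=Oh-q(\hat\Sigma)\e$ and
$\Omega=\EE[\Delta\Delta^T\mid X]$. Taking for $b(X)$ a top eigenvector of $\Omega$ in Proposition
\ref{key.prop} gives $\limsup\EE\|\Omega\|\le d_g(q)^2$. With probability tending to one, $X$
satisfies $\|\hat\Sigma\|\le M$ and $\|q(\hat\Sigma)\e\|\le\|g\|_\infty+2$. For such $X$ we have
$\|\Delta\|\le2\|g\|_\infty+2$. Let $\Delta'$ be an independent copy of $\Delta$ given $X$. The
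$\chi^2$-divergence between the two conditional laws of $Y$ is
$$\EE\bigl[e^{\theta^2\Delta^T\hat\Sigma\Delta'}\mid X\bigr]-1
\le C'\,\EE\bigl[(\Delta^T\hat\Sigma\Delta')^2\mid X\bigr]^{1/2}
\le C'M(\|\Omega\|\tr\Omega)^{1/2},$$
where $C'$ depends only on $R$, $g$ and $M$. As $\tr\Omega$ is bounded, the conditional total
variation distance is at most a constant times $\|\Omega\|^{1/4}$. The law of $X$ is the same in
both models, so Jensen's inequality finishes the proof. \qed

{\bf Proof of Theorem \ref{lower.thm}.} Let $\ell(x)=\min(x^2,c)$. Fix a continuous $g$ with
$\EE g(\tau)=1$, so that $(Oh)_1=h_1\to1$. Fix also a prior for $\theta$ on some interval $[-R,R]$.
We apply Lemma \ref{sparse.lem} to $v=\theta Oh$ and average over $\theta$ and $O$. Since $\ell$ is
bounded and Lipschitz and $\OO_n$ is typical, the maximal risk is at least the Bayes risk for
$\ell(\sqrt nT-\theta)$ in the model $(\PP_\theta)$, up to $o(1)$. For balls the same holds without
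Lemma \ref{sparse.lem}.

By Lemma \ref{tv.lem} we may pass to $(\tilde\PP_\theta)$ at a cost of
$cC_{R,g}d_g(q)^{1/2}+o(1)$. Given $X$, the latter is a Gaussian shift model with information
$\e^T\hat\Sigma q(\hat\Sigma)^2\e$, which tends to $\|q\|_*^2$ in probability. Let ${\cal R}({\cal I})$
be the Bayes risk when one observes ${\cal N}(\theta\sqrt{\cal I},1)$. It is continuous in
${\cal I}\ge0$. Letting $d_g(q)\to0$, we find that the left-hand side in the theorem is at least
${\cal R}(\|q_g\|_*^2)$.

By the minimax theorem for a normal mean, the supremum of ${\cal R}({\cal I})$ over compactly
supported priors is $\EE\ell(Z/\sqrt{\cal I})$, read as $c$ if ${\cal I}=0$. It remains to optimize
over $g$ using Lemma \ref{dual.lem}a). \qed

{\bf Proof of Theorem \ref{linear.thm}.} Suppose that $T$ exists. Let $g(t)=1/t$, so that
$h=\Theta_1$ and $\|h\|\le C$. Let $q$ be a finite linear combination of functions $1/(\lambda+a)$,
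$a>0$, with $d_g(q)\le1$. Such combinations are dense in the continuous functions on $[0,M]$, so
$d_g(q)$ can be made arbitrarily small. Write $T_c$ for $\sqrt nT$ truncated to $[-c,c]$, $c\ge1$.
Below, $C_2$ and $C_3$ do not depend on $c$ or $q$, and all $o(1)$ terms are uniform in $O\in\OO_n$.

The influence functions have mean zero and bounded variance. So
$|\EE_{O,\beta}T_c-\sqrt n\beta_1|\le C_2/c+o(1)$, uniformly over $\beta\in{\cal B}$ with
$\sqrt n|\beta_1|\le C$. By Lemma \ref{sparse.lem},
\begin{equation}\label{mean1}
|\EE_{O,v/\sqrt n}T_c-v_1|\le C_2/c+o(1)\qquad\mbox{uniformly in }\|v\|\le C .
\end{equation}

We now compute such means from the expansion at $\beta=0$. Let ${\bf i}={\bf i}_{O,0}$,
$Z_n=n^{-1/2}\sum_i{\bf i}(x_i,y_i)$ and $k(x)=\EE[{\bf i}(x,\epsilon_1)\epsilon_1]$. Write $\EE_\xi$
for expectation when $X$ has ${\cal N}(0,\Sigma^O)$ rows and $Y=\xi+\epsilon$. We use this for
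$\xi=Xv/\sqrt n$ with $\|v\|\le C$, and for $\xi=Xq(\hat\Sigma)\e/\sqrt n$.

The likelihood ratio with respect to $\PP_{O,0}$ has fourth moment $\EE e^{6\|\xi\|^2}$. In the first
case $\|\xi\|^2$ is a bounded multiple of $\chi^2_n/n$. In the second it is bounded and tends to
$\|q\|_*^2\le M(C+1)^2$. So the $\limsup$ of this moment is bounded independently of $q$. Contiguity
and H\"older's inequality give
\begin{equation}\label{mean2}
|\EE_\xi T_c-\EE_\xi Z_n|\le C_3c^{-1/2}+o(1).
\end{equation}

The matrix $N_a:=(\hat\Sigma-x_1^Tx_1/n+a)^{-1}$ is bounded and independent of the row $x_1$. By the
Sherman--Morrison formula,
$$x_1(\hat\Sigma+a)^{-1}\e=x_1N_a\e/(1+x_1N_ax_1^T/n).$$
The denominator is at least one, and it is within ${\cal O}(n^{-1/2})$ of its mean given $N_a$, in
$L^4$. Hence in both cases $\sqrt n\xi_1$ is uniformly sub-Gaussian, and
\begin{equation}\label{loo}
\sqrt n\,\xi_1=x_1\tilde v+{\cal O}_{L^2}(n^{-1/2})
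\end{equation}
for a bounded vector $\tilde v$ independent of $x_1$. The second moment of
$e^{\xi_1\epsilon_1-\xi_1^2/2}-1-\xi_1\epsilon_1$ is $\EE(e^{\xi_1^2}-1-\xi_1^2)={\cal O}(n^{-2})$. By
exchangeability of the rows and the Cauchy--Schwarz inequality,
\begin{equation}\label{mean3}
\EE_\xi Z_n=\sqrt n\,\EE\bigl[{\bf i}(x_1,\epsilon_1)e^{\xi_1\epsilon_1-\xi_1^2/2}\bigr]
=\EE[k(x_1)\sqrt n\,\xi_1]+o(1).
\end{equation}

Take first $\xi=Xv/\sqrt n$. Combining (\ref{mean1}), (\ref{mean2}) and (\ref{mean3}) and letting
$c\to\infty$, we get $\|\EE k(x_1)x_1^T-\e\|\to0$. We also have
$\EE(x_1Oh)x_1^T=\Sigma^OOh=\e$. By (\ref{loo}) we may therefore replace $k(x_1)$ by $x_1Oh$ in
(\ref{mean3}). For the second choice of $\xi$ this gives
$$\EE_\xi Z_n=\EE\,(Oh)^T\hat\Sigma q(\hat\Sigma)\e+o(1)\to\EE\,Lq(L)g(\tau)=\langle q,q_g\rangle_* .$$

Finally take $v=Oh$ in (\ref{mean1}), average over $O$, and use Lemma \ref{tv.lem} with $\theta=1$:
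$$|\bar\Theta-\langle q,q_g\rangle_*|\le C_2/c+C_3c^{-1/2}+2cC_{1,g}d_g(q)^{1/2}.$$
Letting $d_g(q)\to0$ and then $c\to\infty$ gives $\|q_g\|_*^2=\bar\Theta$. But then
$\EE\,L(q_g(L)-1/\tau)^2=\bar\Theta-\|q_g\|_*^2=0$, contrary to Lemma \ref{dual.lem}b). \qed

\subsection{Proof for Section \ref{upper}}

{\bf Proof of Theorem \ref{upper.thm}.} Let $f$ be a fixed polynomial, put
$\phi(\lambda)=\lambda f(\lambda)$, and let $\hat\beta$ be independent of $(X,Y)$. With
$\tilde\Theta_1=f(\hat\Sigma)\e$,
\begin{equation}\label{decomp}
\sqrt n(\hat b_1-\beta_1)=\e^Tf(\hat\Sigma)X^T\epsilon/\sqrt n
+\sqrt n\,\e^T(\Id-\phi(\hat\Sigma))(\hat\beta-\beta).
\end{equation}
The law of the first term does not depend on $(O,\beta)$. Given $X$ this term is centred Gaussian,
with variance tending to $\|f\|_*^2$.

The matrix $\EE\phi(\hat\Sigma)$ commutes with every orthogonal matrix that commutes with $\Sigma^O$.
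So it equals $\phi_n(\Sigma^O)$ for some function $\phi_n$ on the spectrum, which does not depend on
$O$. Apply (\ref{resolvent}) to arbitrary sequences of eigenvectors, and use that $\|\hat\Sigma\|$
has bounded moments. This gives $\phi_n(t)-\int\phi\,dF_t\to0$, uniformly over the spectrum.

Given $\hat\beta$, the second term in (\ref{decomp}) has absolute mean at most
\begin{equation}\label{bias}
\sqrt n\,\|\hat\beta-\beta\|\Bigl(\int(1-\phi_n)^2d\mu_n\Bigr)^{1/2}.
\end{equation}
Its gradient in $X$ has Frobenius norm at most $\|\hat\beta-\beta\|$ times a fixed polynomial in
$\|X\|/\sqrt n$. By the Gaussian Poincar\'e inequality its conditional variance is
${\cal O}(\|\hat\beta-\beta\|^2)$.

a) Let $f_*$ be optimal in Definition \ref{V.def}. The integral in (\ref{bias}) tends to
$$\EE\bigl(\EE[L(f_*-f)(L)\mid\tau]\bigr)^2\le C\|f-f_*\|_*^2 .$$
Polynomials are dense for $\|\cdot\|_*$, and $V_*\ge1$. So for each fixed $R$ there is a polynomial
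$f$ with the following property. For large $n$, the law of (\ref{decomp}) is within $1/R$ of
${\cal N}(0,V_*)$ in Kolmogorov distance, uniformly in $O$ and $\|\beta\|\le R/\sqrt n$. Now let
$R=R_n$ grow slowly enough.

b) The $K$ functionals $f\mapsto\int\lambda f\,dF_{t_k}$ are bounded for $\|\cdot\|_*$, because
$\mu(\{t_k\})>0$. They are linearly independent on polynomials, because the Stieltjes transforms
$t_k/(t_k-u(z))$ of the compactly supported measures $\lambda F_{t_k}(d\lambda)$ are linearly
independent. Choose polynomials $f^{(1)},\ldots,f^{(K)}$ dual to them. Correcting with these, we see
that feasible polynomials exist and are dense among all feasible functions. In particular
$V_*<\infty$.

The pilot sample has size $o(n)$, so the remaining sample has the same $\delta$. Fix a feasible
polynomial $f$. Add $\sum_kc_{k,n}f^{(k)}$ to it in such a way that $\phi_n(t_{k,n})=1$ for all $k$.
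This is a linear system whose matrix tends to the identity and whose right-hand side tends to zero.
Hence it is solvable for large $n$, with $c_{k,n}\to0$. Now (\ref{bias}) is exactly zero.

The pilot sample size is of larger order than $(s+1)\log p$. So the Lasso with the usual tuning has
$\|\hat\beta-\beta\|=o_{\PP}(1)$, uniformly in $O$ and $\beta\in{\cal B}$ (\cite[Corollary 3]{NRWY},
\cite[Example 2.3]{vdG}). Thus (\ref{decomp}) converges uniformly to ${\cal N}(0,\|f\|_*^2)$. A
diagonal argument with $\|f\|_*^2\to V_*$ completes the proof. \qed

\subsection{Proofs for Section \ref{compute}}

We use the notation $\zeta$, $u$, $\psi$, $D$, $S$ and $\nu_t$ of Section \ref{rmt}. A function $f$
with $\|f\|_*<\infty$ is feasible if and only if $\int f\,d\nu_t=1/t$ for $\mu$-almost all $t$.
Moreover $\|f\|_*^2=\int f^2d\nu$, where $\nu:=\int t\nu_t\,\mu(dt)$.

{\bf Proof of Proposition \ref{example.prop}.} Here $H$ is the point mass at $1$, $\mu$ is uniform on
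$t_\pm=1\pm\rho$, and $\zeta(w)=w+\delta w/(w-1)$. For $t\ne1$,
$${\zeta(t)-z\over t-u(z)}=1+{\delta\over(t-1)(1-u(z))} .$$
By uniqueness of Stieltjes transforms,
$(t-1)(\zeta(t)-\lambda)\nu_t(d\lambda)=\delta\nu_1(d\lambda)$. With $\nu_\pm:=\nu_{t_\pm}$ this
yields $l_+\nu_+=l_-\nu_-$, where $l_\pm(\lambda):=\rho^2+\delta\pm\rho(1+\delta-\lambda)$. Since
$(t_+l_-+t_-l_+)/2=\rho^2(\lambda+a)$, we get $d\nu_\pm/d\nu=l_\mp/(\rho^2(\lambda+a))$. Hence
$$q:={d(\nu_+-\nu_-)\over d\nu}={2\over\rho}\Bigl(1-{1+\delta+a\over\lambda+a}\Bigr).$$
Feasibility means that $\langle f,1\rangle_*=1$ and
$\langle f,q\rangle_*=1/t_+-1/t_-=-2\rho\bar\Theta$. We have $\|1\|_*=1$ and $\langle1,q\rangle_*=0$.
So the optimal $f$ lies in the span of $1$ and $q$, and $V_*=1+4\rho^2\bar\Theta^2/\|q\|_*^2$.

Put $y:=1-u(-a)>1$ and note that $1+\delta+a=(\rho^2+\delta)/\rho^2$. The equation $\zeta(1-y)=-a$
says that $y$ is the larger root of $\rho^2y^2-(\rho^2+\delta)y+\delta\rho^2=0$. Using
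$\int(\lambda+a)^{-1}d\nu_\pm=1/(y\pm\rho)$ we find
$$\|q\|_*^2=\int q\,d(\nu_+-\nu_-)={4(\rho^2+\delta)\over\rho^2(y^2-\rho^2)}={4\over y-\rho^2}.$$
Therefore $V_*=1+\rho^2\bar\Theta^2(y-\rho^2)=\bar\Theta+\rho^2\bar\Theta^2(y-1)$. Inserting the
value of $y$ gives the formula. \qed

{\bf Proof of Theorem \ref{ols.thm}.} First let $\delta<1$. Then $L$ is bounded away from zero, so
$1/\lambda$ is feasible. Its squared norm is the limit of $\e^T\hat\Sigma^{-1}\e$. This variable is
distributed as $n\Theta_{1,1}/\chi^2_{n-p+1}$, so the limit is $\bar\Theta/(1-\delta)$. We show that
there is no other feasible function. Let $\|f\|_*<\infty$ and $\int f\,d\nu_t=0$ for $\mu$-almost all
$t$. We must prove that $\|f\|_*=0$.

Every component $(a,b)$ of $D\cap\R$ meets ${\rm supp}\,H$. Otherwise $\psi$ would be convex on
$[a,b]$ with $\psi(a),\psi(b)\le1$, which contradicts $\psi>1$ on $(a,b)$. By assumption, every
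component thus contains an accumulation point of ${\rm supp}\,\mu$. Also, by Lemma \ref{rmt.lem}b)
and the boundedness of $u$ on $S$, we have $\int_Sf^2\im u\,d\lambda<\infty$.

Consider the Green potential
$${\cal U}(w):=\int_S\Gamma(w,\lambda)f(\lambda)\,d\lambda,\qquad
\Gamma(w,\lambda):=\log\biggl|{w-\overline{u(\lambda)}\over w-u(\lambda)}\biggr| .$$
On compact subsets of $D$ the kernel is harmonic in $w$ and is ${\cal O}(\im u(\lambda))$. So
${\cal U}$ is harmonic on $D$. At $t\in D\cap\R$ it vanishes, and its normal derivative is
$2\pi\int f\,d\nu_t$ by Lemma \ref{rmt.lem}b). This derivative is real analytic in $t$ and vanishes on
$D\cap{\rm supp}\,\mu$. It therefore vanishes on all of $D\cap\R$. Each component of $D$ meets $\R$
in an interval, so ${\cal U}=0$ on $D$.

Next we show that ${\cal U}$ is continuous on the closed upper half-plane. Let $y_0=\im w>0$,
$y=\im u(\lambda)$ and $\varrho=|w-u(\lambda)|$. Then $\Gamma={1\over2}\log(1+4y_0y/\varrho^2)$. We
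use $\log(1+x)\le\sqrt x$ when $\varrho\ge y_0/2$, and $y_0/2<y<3y_0/2$ otherwise. This gives
$$\Gamma^2/y\le y_0^{-1}\varphi(\varrho/y_0),\qquad
\varphi(x):=\begin{cases}{1\over2}\log^2(1+6/x^2),&x<1/2,\\ x^{-2},&x\ge1/2 .\end{cases}$$
The function $\varphi$ is decreasing and integrable. By Lemma \ref{rmt.lem}d), the set
$\{\lambda:\varrho<x\}$ has Lebesgue measure at most $4x$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{green}
\sup_{\im w>0}|{\cal U}(w)|^2\le4\int_0^\infty\varphi\ \cdot\int_Sf^2\im u\,d\lambda .
\end{equation}
If $f$ is bounded and has compact support in $S$, the same measure bound makes the logarithmic
singularity uniformly integrable. Then ${\cal U}$ is continuous on the closed upper half-plane,
vanishes on $\R$ and at infinity, and is harmonic on $\C^+\setminus u(S)$. By (\ref{green}) and
approximation, these properties hold for our $f$ too.

The curve $u(S)$ lies in the closure of $D$, so ${\cal U}$ vanishes on it. The maximum principle gives
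${\cal U}=0$ on $\C^+$. In the sense of distributions, $-\Delta{\cal U}$ is $2\pi$ times the image of
$1_Sf\,d\lambda$ under the injective map $u$. Hence $f=0$ almost everywhere on $S$. Outside $S$ the
measure $\nu_t$ has at most one atom and no other mass. For $\mu$-almost all $t$, the equation
$\int f\,d\nu_t=0$ forces $f$ to vanish at that atom. Thus $\|f\|_*=0$.

Now let $\delta\ge1$ and suppose that $V_*<\infty$. Fix $\delta'<1$ and consider a sample of size
$n'=\lceil p/\delta'\rceil$. Apply the estimator of Theorem \ref{upper.thm}a) to the first $n$
observations. On the scale $\sqrt{n'}$ its asymptotic variance is $V_*\delta/\delta'$. The case already
proved and Theorem \ref{lower.thm} for balls give $V_*\delta/\delta'\ge\bar\Theta/(1-\delta')$.
Letting $\delta'\uparrow1$ gives a contradiction. \qed

\section{Random matrix results}\label{rmt}

The results in this section are known. Let $X$ have ${\cal N}(0,\Sigma)$ rows, let $\C^+$ be the open
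upper half-plane, and define
$$\zeta(w):=w+\delta\int{tw\over w-t}H(dt),\qquad\psi(w):=\delta\int{t^2\over|w-t|^2}H(dt).$$

For $z\in\C^+$ the equation $\zeta(u)=z$ has a unique solution $u(z)\in\C^+$. The function $-1/u$ is
the Stieltjes transform of a probability measure on $[0,\infty)$ (\cite{Sil}), so $u<0$ on the
negative axis. For bounded non-random vectors $a$ and $b$, in probability,
\begin{equation}\label{resolvent}
a^T(\hat\Sigma-z)^{-1}b-{u(z)\over z}\,a^T(\Sigma-u(z))^{-1}b\to0 ,
\end{equation}
and the same holds for normalized traces (\cite[Theorem 1]{RM}). By the usual bounds for the singular
values of a Gaussian matrix, $\|\hat\Sigma\|$ has bounded moments and is at most
$C(1+\sqrt\delta)^2+o_{\PP}(1)$. For $\delta<1$ the smallest eigenvalue of $\hat\Sigma$ is at least
$(1-\sqrt\delta)^2/C-o_{\PP}(1)$.

Changing one eigenvalue of $\Sigma$ does not change $H$. So for each $t\in J$, (\ref{resolvent})
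yields a probability measure $F_t$ on $[0,M]$ with mean $t$. With
$\nu_t(d\lambda):=\lambda F_t(d\lambda)/t$,
\begin{equation}\label{stieltjes}
\int{F_t(d\lambda)\over\lambda-z}={u(z)\over z(t-u(z))},\qquad
\int{\nu_t(d\lambda)\over\lambda-z}={1\over t-u(z)} .
\end{equation}

We can write $\zeta(w)=w+\delta\int t\,dH+\int\delta t^2(w-t)^{-1}H(dt)$. So the results of Biane
\cite[Lemmas 2--4]{Bia} apply, and they say the following. The function
$y_H(x):=\inf\{y\ge0:\psi(x+iy)\le1\}$ is continuous. The map $u$ sends $\C^+$ conformally onto
$\{x+iy:y>y_H(x)\}$ and extends to a homeomorphism of the closures. We put
$$D:=\{\psi>1\}=\{x+iy:|y|<y_H(x)\},\qquad S:=\{\lambda\in\R:\im u(\lambda)>0\}.$$
Both sets are open and bounded. They are non-empty because $\psi(t)=\infty$ for $H$-almost all $t$.

\begin{lemma}\label{rmt.lem}
a) The eigenvalue distribution of $\hat\Sigma$ converges weakly in probability to
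$F_H=\int F_tH(dt)$. Let $g_1,g_2$ be continuous. Let $\phi$ be locally bounded on $[0,\infty)$ and
almost surely continuous at $L$. Then, in probability,
$$\e^Tg_1(\Sigma)\phi(\hat\Sigma)g_2(\Sigma)\e\to\EE\,g_1(\tau)g_2(\tau)\phi(L).$$
b) The absolutely continuous part of $\nu_t$ has density $\im u(\lambda)/(\pi|t-u(\lambda)|^2)$ on $S$
and zero elsewhere. The singular part is carried by $\{\lambda:u(\lambda)=t\}$. This set has at most
one point, and it is empty if $t\in D$.\\
c) If $F_H(B)=0$, then $\tau=u(L)$ almost surely on $\{L\in B\}$.\\
d) For all real $\lambda,\lambda'$ we have $|\lambda-\lambda'|\le2|u(\lambda)-u(\lambda')|$.
\end{lemma}

{\bf Proof.} Part a) follows from (\ref{resolvent}), the continuity theorem for Stieltjes transforms
and polarization. Part b) is Stieltjes inversion in (\ref{stieltjes}), using that $u$ is continuous
and injective up to the real axis.

For c), note that $B\cap S$ is Lebesgue null by b). By (\ref{stieltjes}),
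$F_t(\{0\})=u(0)/(u(0)-t)$, which is positive either for all $t$ or for none. So if $0\in B$, no $F_t$
has an atom at zero. Hence $F_t(B\setminus\{\lambda:u(\lambda)=t\})=0$ for all $t$.

For d), let $w,w'\in u(\C^+)$. Then
$$\zeta(w)-\zeta(w')=(w-w')\Bigl(1-\delta\int{t^2H(dt)\over(w-t)(w'-t)}\Bigr).$$
The subtracted term has modulus at most $\sqrt{\psi(w)\psi(w')}\le1$. Now pass to the boundary. \qed

\end{document}
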